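# Full Surplus Extraction from Samples with Bounded Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Haghpanah, Hartline and Kleinberg (2021) prove that $m-d+1$ samples allow a seller to extract the full surplus when the distribution of values is one of $m$ Crémer–McLean candidates spanning a space of dimension $d$. Their theorem places no limit on payments. We determine the number of samples needed when payments are limited. Suppose that values lie in $[0,1]$, that each candidate is at distance at least $\sigma$ from violating the Crémer–McLean condition, and that no payment may exceed $B\ge 9/\sigma$ in absolute value. The number of samples necessary and sufficient for exact extraction is
$$\Theta\Big(m\cdot\max\big\{1,\ \sigma^{-2}(\sigma B)^{-2/(m-1)}\big\}\Big).$$
The constants are absolute. They do not depend on the span, the number of buyers, the number of values, or the distances between the candidates. A finite worst-case bound on payments exists if and only if there are at least $m-1$ samples. We also show that with $m-d$ samples no constant fraction of the surplus can be guaranteed, even with unlimited payments.

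## 1 Introduction

The auction of Crémer and McLean (1988) uses bets on the other buyers' bids to leave every buyer with zero expected utility. Designing the bets requires knowing the distribution of values, and settling them may require very large payments. Fu et al. (2021) weaken the first requirement. Their seller knows a list of $m$ possible distributions and can condition the bets on samples from the true one. If the list spans a space of dimension $d$, then $m-d+1$ samples suffice, and this count is tight. This paper asks how many samples are needed when the second requirement is weakened too.

The earlier theorem does not answer this question. Its payments solve a linear system that becomes singular as two distributions on the list approach each other. This is also the case in which the theorem is most interesting, because a seller with well separated candidates could nearly identify the true one.

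Some dependence on the strength of correlation is unavoidable. We measure it by the *margin* $\sigma$, the $\ell_1$ distance from a distribution to the nearest array that violates the Crémer–McLean condition. With values in $[0,1]$, a seller who knows the distribution needs payments of order $1/\sigma$ in the worst case.

Our main result, Theorem 2, describes the tradeoff between samples and payments. With $k\le m-2$ samples, no bound on payments in terms of $m$, $d$ and $\sigma$ exists. With $k\ge m-1$ samples, the largest payment needed in the worst case is
$$\frac{\Theta(1)}{\sigma}\,\max\left\{1,\ \frac{\Theta(1)\,m}{k\sigma^2}\right\}^{(m-1)/2}.$$
Three consequences follow.

1. The saving of $d-2$ samples in the count $m-d+1$ relies on unlimited payments. Linearly independent candidates need one sample without a limit, but $m-1$ samples for any uniform limit.
2. With $m-1$ samples, the required payments are $\sigma^{-m}$ up to a factor exponential in $m$, however close the candidates are.
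3. With $\Theta(m/\sigma^2)$ samples, and no fewer, payments return to the order $1/\sigma$ needed by an informed seller.

Incentive compatibility, individual rationality and extraction hold exactly in these statements. The upper bound applies to every realization of bids and samples. The lower bound applies even to the root mean square payment.

The upper bound starts from an explicit polynomial in the unknown distribution that gives correct expected side payments at all candidates. The natural unbiased estimate of this polynomial is occasionally huge, and truncating it would destroy exactness. By duality, a bounded replacement exists if the estimate is small on average under the absolute value of every *signed* mixture of the candidates' sample distributions. The main step is to show that these measures concentrate almost as well as independent samples do, whatever cancellation occurs in the mixture. This solves the problem on each small neighborhood of candidates. We then join the local solutions without introducing bias.

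### 1.1 Related Works

The closest work is Fu et al. (2021). We use their model and their class of mechanisms, second-price auctions with sample-dependent side payments. Our lower bound, like theirs, uses a line of distributions on which one buyer always has the highest value. The obstacle that limited liability and risk aversion pose when a known distribution is nearly independent was identified by Robert (1991).

Other papers learn auctions for correlated values without a finite list of candidates. Albert et al. (2022) design mechanisms that tolerate an imprecise estimate of the distribution, and Yang and Bei (2021) bound the number of samples needed for approximately optimal revenue. These guarantees are approximate. Albert et al. (2017) prove an impossibility result for infinite sequences of distributions that converge to an independent one. The limiting argument for Theorem 1 is in that spirit, but it produces a list of prescribed size and span. Payments that depend on a sample unseen by the buyer also appear in single-buyer pricing (Feng et al., 2021; Tang et al., 2026).

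Several of our tools have classical origins. Lemma 2 is a residual correction scheme of the kind used to solve linear systems. The expansion behind Lemma 4 is a tensor form of Newton interpolation (compare Kergin, 1980). Bounded unbiased estimation is the subject of work on Bernoulli factories (Keane and O'Brien, 1994), and repeated doubling of the sample size appears in Nacu and Peres (2005). The selection rule in Lemma 8 follows Le Cam (1973) and Birgé (1983). The derivative estimate in our lower bound is that of Bhattacharyya (1946).

## 2 The Setting

There is one item and there are $n\ge2$ buyers. The value $v_i$ of buyer $i$ lies in a finite set $V_i\subset[0,1]$, and $V=\prod_iV_i$. The profile $v$ is drawn from an unknown member $D$ of a known set $\mathcal F=\{D^1,\dots,D^m\}$ of distinct distributions. The *span* $d$ of $\mathcal F$ is the dimension of its linear span in $\mathbb R^V$. The seller has $k$ samples $s=(s^1,\dots,s^k)\sim D^{\otimes k}$, independent of $v$, which are revealed after bidding.

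A mechanism specifies allocation probabilities $x_i(v,s)\ge 0$, with $\sum_i x_i(v,s)\le1$, and payments $p_i(v,s)\in\mathbb R$. Buyer $i$ has utility $v_ix_i-p_i$. The mechanism is *dominant strategy incentive compatible* (DSIC) if truthful bidding is optimal for every $v_{-i}$ and $s$. It is *interim individually rational* (IIR) if each buyer's expected utility, conditional on that buyer's value, is nonnegative under every $D\in\mathcal F$.

**Definition 1.** A mechanism *extracts the full surplus* on $\mathcal F$ if it is DSIC and IIR and has expected revenue $\mathbb E_D[\max_iv_i]$ under every $D\in\mathcal F$. Its *liability* is $\max_{i,v,s}|p_i(v,s)|$.

A distribution satisfies the *Crémer–McLean condition* if, for every $i$, the matrix $(D(v_i,v_{-i}))$ with rows indexed by $V_i$ has linearly independent rows. A *Crémer–McLean set* is a set of such distributions. The result that we strengthen is the following.

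**Theorem 0** (Fu et al., 2021). *Let $2\le d\le m$. Every Crémer–McLean set of size $m$ and span $d$ admits full surplus extraction from $k$ samples if and only if $k\ge m-d+1$.*

We need a quantitative form of the condition.

**Definition 2.** The *margin* of $D$ is
$$\min_i\ \min_{z\in\mathbb R^{V_i},\,\|z\|_\infty=1}\ \sum_{v_{-i}}\Big|\sum_{v_i}z(v_i)D(v_i,v_{-i})\Big|.$$
The margin of $\mathcal F$ is the smallest margin of its members.

The margin is continuous in $D$ and is at most one. It is positive exactly when the Crémer–McLean condition holds, so every set covered by Theorem 0 has a positive margin.

We write $\langle\mu,f\rangle=\sum_w\mu(w)f(w)$, and $\delta_w$ for the point mass at $w$. Distances and diameters refer to the Hellinger metric $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. The Cauchy–Schwarz inequality gives
$$|\langle P-P',f\rangle|\le H(P,P')\big(\langle P,f^2\rangle^{1/2}+\langle P',f^2\rangle^{1/2}\big).\tag{1}$$

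## 3 Why Fewer Samples are Ineffective

Theorem 0 leaves open whether a seller with $m-d$ samples can obtain most of the surplus. Before limiting payments, we show that this is not so.

**Example 1.** There are two buyers with values in $\{1,\dots,N\}$, where $N^2\ge d$. (Dividing by $N$ puts the values in $[0,1]$.) Let $\pi$ be the distribution with $\Pr[v_i\ge h]=1/h$. Under $D_\theta$, with probability $\theta$ the buyers share one draw from $\pi$, and otherwise they have independent draws. The matrix of conditional probabilities is $\theta I+(1-\theta)\mathbf 1\pi^\top$, which is invertible for $0<\theta\le1$.

Fix distinct $\theta_1,\dots,\theta_{m-d+1}\in(1/2,1)$. Also fix $d-2$ Crémer–McLean distributions which, together with $D_0$ and $D_1$, are linearly independent. These exist because the condition holds on an open subset of the simplex. For $\eta\in(0,1/2)$, let $\mathcal F_\eta$ consist of these $d-2$ distributions, the $D_{\theta_j}$, and $D_\eta$. It has size $m$ and span $d$.

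**Theorem 1.** *Let $2\le d\le m$ and $\epsilon>0$. For suitable $N$ and $\eta$, every DSIC and IIR mechanism for $\mathcal F_\eta$ that uses at most $m-d$ samples earns less than an $\epsilon$ fraction of the surplus under some member of $\mathcal F_\eta$.*

The reason is that the average payments at the $D_{\theta_j}$ determine those at $D_\eta$ by interpolation. They therefore stay bounded as $D_\eta$ approaches independence. This proof and all others omitted from the text are in Appendix A.

## 4 Informational Requirement of Bounded Payments

For a set $\mathcal F$, consider the infimum of the liabilities of mechanisms that extract the full surplus from $k$ samples, taken to be infinite if there are none. Let $B^*(m,d,\sigma,k)$ be the supremum of this quantity over all numbers of buyers, all value sets, and all $\mathcal F$ of size $m$, span $d$ and margin at least $\sigma$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $2\le d\le m$ and $0<\sigma\le1/6$. If $k\le m-2$, then $B^*(m,d,\sigma,k)=\infty$. If $k\ge m-1$, then*
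$$\frac1{20\sigma}\max\Big\{1,\frac{m}{66\,k\sigma^2}\Big\}^{\frac{m-1}2}\ \le\ B^*(m,d,\sigma,k)\ \le\ \frac9\sigma\max\Big\{1,\frac{Cm}{k\sigma^2}\Big\}^{\frac{m-1}2}.$$

**Corollary 1.** *For $B\ge9/\sigma$, the least $k$ with $B^*(m,d,\sigma,k)\le B$ is within absolute constant factors of*
$$m\cdot\max\big\{1,\ \sigma^{-2}(\sigma B)^{-2/(m-1)}\big\}.$$

Sections 4.1 and 4.2 develop the tools. The upper bound is proved in Section 4.3 (Proposition 1) and the lower bound in Section 4.4 (Proposition 2).

### 4.1 Side Payments by Successive Correction

The mechanism runs a second-price auction and charges each buyer $i$ a side payment $q(v_{-i},s)$. It is DSIC and efficient for any choice of side payments. Fix a buyer $i$ and a set $\mathcal F$ of margin at least $\sigma$. Let $u(v)\in[0,1]$ be the buyer's utility in the second-price auction.

For $E,f\in\mathbb R^V$, define $A_Ef\in\mathbb R^{V_i}$ by
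$$(A_Ef)(v_i)=\sum_{v_{-i}}E(v)f(v).$$
This expression is bilinear, and $\|A_Ef\|_1\le\|E\|_1\|f\|_\infty$. We regard functions of $v_{-i}$ as functions on $V$.

Call $g\in\mathbb R^{V_{-i}}$ *exact at $D$* if $A_D(u-g)=0$. Call a side payment $q$ exact at $D$ if its average over $s\sim D^{\otimes k}$ is. This says that every value of the buyer has zero interim utility. Hence the mechanism extracts the full surplus if all side payments are exact at all members of $\mathcal F$. Exactness at $D$ is preserved by affine combinations.

**Lemma 1.** *For each $j$ there is a linear map $R_j:\mathbb R^{V_i}\to\mathbb R^{V_{-i}}$ with $A_{D^j}R_jy=y$ and $\|R_jy\|_\infty\le\|y\|_1/\sigma$ for all $y$.*

Let $g_j$ be a vector of least sup norm that is exact at $D^j$. Let $L$ be the largest of these norms over all $j$ and all buyers. Thus $L$ is the size of the side payments needed by a seller who is told the true distribution. Since $R_jA_{D^j}u$ is exact at $D^j$, we have $L\le1/\sigma$.

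The *norm* of an $r$-linear form $T$ on $\mathbb R^V$ is $\max_{w_1,\dots,w_r}|T(\delta_{w_1},\dots,\delta_{w_r})|$.

**Lemma 2.** *Let $S\subseteq\mathcal F$ be nonempty, and relabel so that $S=\{D^1,\dots,D^h\}$. There are $r$-linear forms $T_{r,v_{-i}}$ of norm at most $(1+L)\sigma^{-r}$ such that, for every $D\in S$, the vector*
$$g_D(v_{-i})=g_1(v_{-i})+\sum_{r=1}^{h-1}T_{r,v_{-i}}(D-D^1,\dots,D-D^r)\tag{2}$$
*is exact at $D$.*

*Proof.* We start from $g_1$ and correct the remaining error using each candidate in turn. Define
$$y_1=A_D(u-g_1)=A_{D-D^1}(u-g_1),$$
$$y_{r+1}=y_r-A_DR_{r+1}y_r=-A_{D-D^{r+1}}R_{r+1}y_r.$$
Let $g_D=g_1+\sum_{r=1}^{h-1}R_{r+1}y_r$. Telescoping gives $A_D(u-g_D)=y_h$. If $D=D^j$, then $y_j=0$, and hence $y_h=0$. Finally, $g_D$ has the form (2) with
$$T_{r,v_{-i}}(E_1,\dots,E_r)=(-1)^{r-1}\big(R_{r+1}A_{E_r}\cdots R_2A_{E_1}(u-g_1)\big)(v_{-i}).$$
The norm bound follows from Lemma 1. ∎

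Take $S=\mathcal F$ and replace each argument $D-D^t$ in (2) by $\delta_{s^t}-D^t$. By independence, the result is an exact side payment that uses $m-1$ samples. It satisfies
$$\|q\|_\infty\le L+(1+L)\sum_{r=1}^{m-1}(2/\sigma)^r.\tag{3}$$
Our remaining task is to replace the factor $2$ by $O(\sqrt{m/k})$.

### 4.2 Bounded Unbiased Estimates

Throughout this subsection, $S$ is a nonempty set of at most $M$ distributions on $V$.

**Definition 3.** A *folded law* on $V^K$ is a probability distribution $|\mu|/\|\mu\|_1$, where $\mu=\sum_{D\in S}c_DD^{\otimes K}$ is nonzero and the $c_D$ are real. We write $\mathcal Q_K(S)$ for the set of folded laws.

Folded laws are invariant under permutations of the samples. They are also *closed under conditioning*. Given the values of any $t$ samples, the others have a law in $\mathcal Q_{K-t}(S)$, because fixing a sample at $w$ just multiplies each $c_D$ by $D(w)$. Their relevance comes from duality.

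**Lemma 3.** *For every $Y:V^K\to\mathbb R$ there is $Y':V^K\to\mathbb R$ such that $\mathbb E_DY'=\mathbb E_DY$ for all $D\in S$, and*
$$\|Y'\|_\infty\le\sup_{Q\in\mathcal Q_K(S)}\mathbb E_Q|Y|.$$

When the distributions are close, the coefficients $c_D$ can be arbitrarily large compared with $\|\mu\|_1$. The next two lemmas give bounds that do not involve them.

**Lemma 4.** *Fix coefficients $c_D$ and let $\mu_K=\sum_{D\in S}c_DD^{\otimes K}$. Then $\|\mu_K\|_1$ is nondecreasing in $K$, and $\|\mu_{2K}\|_1\le e^{5M}\|\mu_K\|_1$ whenever $K\ge M$.*

**Lemma 5.** *If $K\ge M$, $Q\in\mathcal Q_K(S)$ and $\|\phi\|_\infty\le1/4$, then*
$$\ln\mathbb E_Q\exp\sum_{t=1}^K\phi(s^t)\ \le\ 20M+K\max_{D\in S}\langle D,\phi+4\phi^2\rangle.$$

Apart from the term $20M$, this is the usual bound for independent samples. We apply it to the test functions $\psi_{P,D}=(P-D)/(P+D)$, with $0/0=0$.

**Lemma 6.** *Suppose that $S$ has diameter at most $\rho$. Let $D\in S$, $K\ge M$ and $Q\in\mathcal Q_K(S)$.*

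1. *For every distribution $P$ with $H(P,D)\ge10\rho$,*
$$\mathbb E_Q\exp\Big(\frac1{40}\sum_{t=1}^K\psi_{P,D}(s^t)\Big)\le\exp\Big(20M-\frac{K\,H(P,D)^2}{250}\Big).$$
2. *The law of one sample under $Q$ is within distance $10\rho+71\sqrt{M/K}$ of $D$.*

We can now estimate the terms of (2).

**Lemma 7.** *Suppose that $S$ has diameter at most $\rho$. Let $K\ge M\ge r$ and $\tau=\sqrt{M/K}$. Let $T$ be an $r$-linear form of norm at most one, and let $D^1,\dots,D^r\in S$. There is a function $Y$ of $2K$ samples with $\|Y\|_\infty\le(20\rho+144\tau)^r$ and*
$$\mathbb E_DY=T(D-D^1,\dots,D-D^r)\qquad\text{for all }D\in S.$$

*Proof.* Let $\kappa=\lfloor K/M\rfloor\ge1/(2\tau^2)$. Let $\hat D_1,\hat D_2,\dots$ be the empirical distributions of consecutive blocks of $\kappa$ samples. The statistic
$$X_T=T(\hat D_1-D^1,\dots,\hat D_r-D^r)$$
has the required means. Let $\beta_r$ be the supremum of $(\mathbb E_QX_T^2)^{1/2}$ over all $r$-linear $T$ of norm at most one, all $N\ge K+r\kappa$, and all $Q\in\mathcal Q_N(S)$. We have $\beta_0=1$ and $2K\ge K+r\kappa$. By Lemma 3, it suffices to prove that $\beta_r\le(20\rho+144\tau)\beta_{r-1}$.

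Fix $T$, $N$ and $Q$. Define the random function
$$f(w)=T(\hat D_1-D^1,\dots,\hat D_{r-1}-D^{r-1},\delta_w).$$
For $t$ in block $r$, let $P_t$ be the conditional law of $s^t$ given all earlier samples. With sums taken over that block,
$$X_T=\frac1\kappa\sum_t\big(f(s^t)-\langle P_t,f\rangle\big)+\frac1\kappa\sum_t\langle P_t-D^r,f\rangle.\tag{4}$$

For each fixed $w$ we have $\mathbb E_Qf(w)^2\le\beta_{r-1}^2$. The same bound holds conditional on $s^t=w$, because the other $N-1\ge K+(r-1)\kappa$ samples then have a folded law. Therefore
$$\mathbb E_Q\langle D^r,f^2\rangle\le\beta_{r-1}^2,\qquad\mathbb E_Q\langle P_t,f^2\rangle=\mathbb E_Qf(s^t)^2\le\beta_{r-1}^2.\tag{5}$$

The first term of (4) is an average of $\kappa$ martingale differences. By (5), its $L^2(Q)$ norm is at most $\beta_{r-1}/\sqrt\kappa\le2\tau\beta_{r-1}$.

For the second term, $P_t$ is the one-sample marginal of a folded law on at least $K$ samples. Lemma 6 gives $H(P_t,D^r)\le10\rho+71\tau$ for every history of positive probability. By (1) and (5), this term has $L^2(Q)$ norm at most $2(10\rho+71\tau)\beta_{r-1}$. Adding the two bounds completes the proof. ∎

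### 4.3 The Upper Bound on Payments

**Proposition 1.** *Let $\mathcal F$ have size $m\ge2$ and margin at least $\sigma>0$. Let $k\ge m-1$, let $M\ge m$ be an integer, and set $\lambda=12000\,\sigma^{-1}\sqrt{M/k}$. The full surplus can be extracted from $k$ samples by a second-price auction with side payments satisfying*
$$\|q\|_\infty\le(1+e^{-M})\Big(L+(1+L)\sum_{r=1}^{m-1}\lambda^r\Big).$$

Lemmas 2 and 7 give such payments on sets of small diameter. To pass to all of $\mathcal F$, we use two ways of locating the true distribution. In both lemmas below, $K\ge M\ge m$ and $\tau=\sqrt{M/K}$. A *cluster* is a nonempty subset of $\mathcal F$ of diameter at most $2\tau$.

The first way is an ordinary selection rule. It can err, but it rarely does, even under folded laws.

**Lemma 8.** *There is a rule $J:V^K\to\{1,\dots,m\}$ such that, for every cluster $S$, every $D\in S$ and every $Q\in\mathcal Q_K(S)$,*
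$$\Pr_Q\big[H(D^J,D)>100\tau\big]\le me^{-20M}.$$

The second way makes no error in expectation, but it uses large signed weights.

**Lemma 9.** *There are functions $\gamma_S:V^K\to\mathbb R$, one for each cluster, such that $\sum_S\gamma_S=1$ and $\sum_S|\gamma_S|\le4^m$ pointwise, and $\mathbb E_D\gamma_S=0$ for every $D\in\mathcal F\setminus S$.*

We use the second only to cancel the errors of the first.

*Proof of Proposition 1.* If $k<4M$, then $2/\sigma\le\lambda$ and (3) suffices. Otherwise let $K=\lfloor k/4\rfloor$, so that $K\ge M$ and $K\ge k/8$. Form three disjoint groups of $K$, $K$ and $2K$ samples.

Let $S_j$ be the set of members of $\mathcal F$ within distance $102\tau$ of $D^j$. Apply Lemma 2 to $S_j$. Then apply Lemma 7, with $\rho=204\tau$, to every term of (2) and every $v_{-i}$. This gives a side payment $q^j$ that uses the third group and is exact at all members of $S_j$. Since $(20\rho+144\tau)/\sigma=4224\,\tau/\sigma\le\lambda$, we have
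$$\|q^j\|_\infty\le B_0:=L+(1+L)\sum_{r=1}^{m-1}\lambda^r.$$

For each cluster $S$, choose a member $D^{j(S)}$. Call $j$ *far from $S$* if $H(D^j,D^{j(S)})>100\tau$, and *near $S$* otherwise. If $j$ is near $S$, then $S\subseteq S_j$. If $j$ is far from $S$, apply Lemmas 3 and 8 to the indicator of $J=j$. We obtain a function $e_{S,j}$ with
$$\|e_{S,j}\|_\infty\le me^{-20M},\qquad\mathbb E_De_{S,j}=\Pr_D[J=j]\quad\text{for all }D\in S.$$
Evaluate $J$ and the $e_{S,j}$ on the first group, and the $\gamma_S$ on the second. Define
$$q=q^J+\sum_S\gamma_S\sum_{j\text{ far from }S}e_{S,j}\,\big(q^{j(S)}-q^j\big).$$
Then $\|q\|_\infty\le B_0(1+2\cdot4^mm^2e^{-20M})\le(1+e^{-M})B_0$.

It remains to check exactness. Fix $D\in\mathcal F$, let bars denote averages over the samples, and let $\pi_j=\Pr_D[J=j]$. By Lemma 9, only clusters containing $D$ have $\bar\gamma_S\ne0$, and their weights sum to one. The groups are independent, so
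$$\bar q=\sum_{S\ni D}\bar\gamma_S\Big(\sum_{j\text{ near }S}\pi_j\,\bar q^{\,j}+\sum_{j\text{ far from }S}\pi_j\,\bar q^{\,j(S)}\Big).$$
This is an affine combination of vectors that are exact at $D$, so it is exact at $D$. ∎

The proposition also compares the seller with an informed one on each individual instance.

**Corollary 2.** *Let $0<\epsilon<1$. For every $\mathcal F$ of size $m$ and margin at least $\sigma$, the full surplus can be extracted from $O\big((m+\ln(1/\epsilon))/(\epsilon\sigma)^2\big)$ samples with side payments of absolute value at most $L+\epsilon(1+L)$.*

### 4.4 The Lower Bound on Payments

**Proposition 2.** *Let $2\le d\le m$ and $0<\sigma\le1/6$. If $k\le m-2$, let $B>0$ be arbitrary. Otherwise let*
$$B=\frac1{20\sigma}\max\Big\{1,\frac m{66\,k\sigma^2}\Big\}^{(m-1)/2}.$$
*There is a set of size $m$, span $d$ and margin at least $\sigma$ on which every mechanism that extracts the full surplus from $k$ samples has $\mathbb E_{D^1}[p_1^2]>B^2$.*

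We treat $d=2$ here. The appendix obtains larger spans by perturbation.

**Example 2.** Take $n\ge2$ with $2^n\ge d$. Each buyer has a sign $a_i\in\{-1,1\}$. The values are $v_1=3/4+a_1/4$ and $v_i=1/4+a_i/8$ for $i\ge2$. Define
$$D_\theta(a)=2^{-n}(1+\theta a_1a_2)\prod_{i\ge3}(1+a_2a_i/2).$$
Choose $2\sigma\le\theta_1<\dots<\theta_m\le3\sigma$ so close together that $D_\xi^{\otimes k}\le2D_{\theta_1}^{\otimes k}$ pointwise for all $\xi\in[\theta_1,\theta_m]$. Let $D^j=D_{\theta_j}$.

These distributions have full support and span $2$. To bound their margins, note that summing out other buyers can only decrease the sum in Definition 2. For two uniform signs with correlation $\theta$, that sum is
$$\tfrac12\max\{|z_++z_-|,\ \theta|z_+-z_-|\}.$$
When $\|z\|_\infty=1$, the two absolute values add up to $2$, so the sum is at least $\theta/(1+\theta)$. Every buyer has correlation $\theta_j$ or $1/2$ with some other buyer. Hence all margins are strictly larger than $\sigma$.

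*Proof of Proposition 2 for $d=2$.* Full extraction forces an efficient allocation and zero interim utilities. Buyer 1 always has the highest value, so $x_1=1$ everywhere. Together with DSIC, this gives
$$p_1\text{ does not depend on }v_1,\qquad\mathbb E_{D^j}[p_1\mid v_1]=v_1\quad\text{for all }j.\tag{6}$$
The rest of the argument uses only (6).

The law of $a_{-1}$ does not depend on $\theta$. Define
$$Y(s)=\mathbb E_{a_{-1}}\big[a_2\,p_1(v_{-1},s)\big],\qquad G(\theta)=\langle D_\theta^{\otimes k},Y\rangle.$$
Then $G$ is a polynomial of degree at most $k$. By (6), $\mathbb E_{D^j}[a_1p_1]=1/4$. Since $\mathbb E_{D_\theta}[a_1\mid a_{-1}]=\theta a_2$, it follows that
$$G(\theta_j)=\frac1{4\theta_j},\qquad j=1,\dots,m.\tag{7}$$
The polynomial $4\theta G(\theta)-1$ is nonzero and has $m$ roots. Thus (6) has no solution if $k\le m-2$.

Now suppose $k\ge r:=m-1$. By (7), the divided difference of $G$ at $\theta_1,\dots,\theta_m$ is $(-1)^r/(4\prod_j\theta_j)$. By the mean value theorem for divided differences, it equals $G^{(r)}(\xi)/r!$ for some $\xi\in[\theta_1,\theta_m]$.

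Write $D_\theta/D_\xi=1+(\theta-\xi)\zeta$, where $\zeta=a_1a_2/(1+\xi a_1a_2)$. Under $D_\xi$, the variable $\zeta$ has mean zero and variance $1/(1-\xi^2)\le4/3$. Expanding $G$ around $\xi$ gives
$$\frac{G^{(r)}(\xi)}{r!}=\mathbb E_{D_\xi}\Big[Y\sum_{I\subseteq\{1,\dots,k\},\,|I|=r}\ \prod_{t\in I}\zeta(s^t)\Big].$$
The $\binom kr\le(ek/r)^r$ products are orthogonal. By Cauchy–Schwarz,
$$\frac1{4(3\sigma)^m}\le\big(\mathbb E_{D_\xi}Y^2\big)^{1/2}\Big(\frac{4ek}{3r}\Big)^{r/2}.$$
We have $\mathbb E_{D_\xi}Y^2\le2\,\mathbb E_{D^1}Y^2\le2\,\mathbb E_{D^1}p_1^2$. Using $r\ge m/2$, $24e<66$ and $12\sqrt2<17$, we conclude that
$$\big(\mathbb E_{D^1}p_1^2\big)^{1/2}\ge\frac1{17\sigma}\Big(\frac m{66\,k\sigma^2}\Big)^{r/2}.$$
Equation (7) also gives $(\mathbb E_{D^1}p_1^2)^{1/2}\ge G(\theta_1)\ge1/(12\sigma)$. The larger of these two bounds exceeds $B$. ∎

The last bound uses only $D^1$. Payments of order $1/\sigma$ are therefore necessary even when the distribution is known, and the range of $B$ in Corollary 1 is the widest possible up to a constant factor.

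## 5 Discussion

Theorem 0 suggests that a few samples can replace knowledge of the distribution. Theorem 2 shows how far this remains true under limited liability. At $m-1$ samples, the worst-case payments are roughly the $m$-th power of those of an informed seller. A number of samples that is still linear in $m$ reduces them to the informed seller's order of magnitude. At no point must the seller tell nearby candidates apart. It is enough to locate the true distribution to an accuracy comparable to its margin.

We have not optimized the constants. The number of samples is determined up to constant factors, while the liability at a given number of samples is determined up to a factor exponential in $m$. Our payments are obtained through duality, and we make no claim that they can be computed efficiently. It would also be interesting to find the tradeoff when only the buyers' payments are limited and the seller may make arbitrarily large transfers. Our upper bound applies to that model, but our lower bound does not.

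## A Missing Proofs

### A.1 Proofs from Section 3

#### A.1.1 Proof of Theorem 1

Samples can be ignored, so take $k=m-d$. Choose $N$ with $N^2\ge d$ and $\epsilon\ln N>2$. Suppose that for every $\eta$ some DSIC and IIR mechanism earns at least an $\epsilon$ fraction of the surplus under all members of $\mathcal F_\eta$. Let $(x^\theta,p^\theta)$ be its average over $s\sim D_\theta^{\otimes k}$. This is a DSIC auction whose entries are polynomials in $\theta$ of degree at most $k$.

We first bound $p^{\theta_j}$ independently of $\eta$. Under $D_{\theta_j}$, every interim payment is at most $N$, and the revenue is nonnegative. Since $\pi$ has full support, all interim payments are bounded. DSIC gives
$$|p_i^{\theta_j}(v)-p_i^{\theta_j}(1,v_{-i})|\le N.$$
So the fixed invertible matrix of conditional probabilities maps $p_i^{\theta_j}(1,\cdot)$ to a bounded vector. Hence $p^{\theta_j}$ is bounded. Lagrange interpolation at the $k+1$ points $\theta_j$ then bounds $p^\eta$.

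Along a subsequence $\eta\to0$, the auctions $(x^\eta,p^\eta)$ converge. The limit is DSIC and IIR for $\pi\otimes\pi$, and its revenue is at least $\epsilon\,\mathbb E[v_1]\ge\epsilon\ln N>2$.

The standard calculation (Myerson, 1981) rules this out. Let $X(h)$ and $U(h)$ be a buyer's interim allocation and utility. By independence, $U(h+1)\ge U(h)+X(h)$, and IIR gives $U(1)\ge0$. The buyer's expected payment is therefore at most
$$\sum_{h=1}^NX(h)\big(h\pi(h)-\Pr[v_i>h]\big)=X(N)\le1.$$
The revenue is at most $2$, a contradiction. ∎

### A.2 Proofs from Section 4

#### A.2.1 Proof of Lemma 1

The set $\{A_{D^j}g:g\in\mathbb R^{V_{-i}},\ \|g\|_\infty\le1/\sigma\}$ is compact and convex. By Definition 2, its support function at $z$ is at least $\|z\|_\infty$. It therefore contains every standard basis vector of $\mathbb R^{V_i}$. Send each basis vector to a preimage of sup norm at most $1/\sigma$, and extend linearly. ∎

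#### A.2.2 Proof of Lemma 3

Consider the functional $\mu\mapsto\langle\mu,Y\rangle$ on the span of $\{D^{\otimes K}:D\in S\}$, with the $\ell_1$ norm. Since $|\langle\mu,Y\rangle|\le\langle|\mu|,|Y|\rangle$, its norm is at most $\sup_Q\mathbb E_Q|Y|$. By the Hahn–Banach theorem, it extends to $\mathbb R^{V^K}$ with the same norm. Let $Y'$ represent the extension. ∎

#### A.2.3 Proof of Lemma 4

Monotonicity holds because $\mu_K$ is a marginal of $\mu_{K+1}$.

Let $\kappa=\lfloor K/M\rfloor$ and $N=4M$, so that $N\kappa\ge2K$. List the distributions $D^{\otimes\kappa}$, for $D\in S$, as $P^1,\dots,P^h$, where $h\le M$. Let $P$ be any one of them.

Expand $P^{\otimes N}$ one factor at a time, from left to right. In a term that already contains $b$ differences, write the next factor as $P^{b+1}+(P-P^{b+1})$. A term that acquires $h$ differences contains all of $P-P^1,\dots,P-P^h$, so it is zero. Therefore
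$$P^{\otimes N}=\sum_{I\subseteq\{1,\dots,N\},\,|I|<h}W_I(P).$$
Here the $t$-th factor of $W_I(P)$ is $P-P^{b(t)+1}$ if $t\in I$ and is $P^{b(t)+1}$ otherwise, where $b(t)$ counts the elements of $I$ smaller than $t$.

The linear map $\nu\mapsto\nu-\langle\nu,1\rangle P^j$ has $\ell_1$ operator norm at most $2$, and tensoring with a fixed distribution preserves the $\ell_1$ norm. So $W_I(P)$ is the image of $P^{\otimes|I|}$ under a linear map of norm at most $2^{|I|}$ that does not depend on $P$. Sum with the coefficients $c_D$ and use $|I|\kappa\le K$:
$$\|\mu_{2K}\|_1\le\|\mu_{N\kappa}\|_1\le\sum_{|I|<h}2^{|I|}\|\mu_{|I|\kappa}\|_1\le3^{4M}\|\mu_K\|_1\le e^{5M}\|\mu_K\|_1.\qquad∎$$

#### A.2.4 Proof of Lemma 5

Fix coefficients $c_D$ that define $Q$. For $N\ge K$, let
$$Q_N=\frac{|\mu_N|}{\|\mu_N\|_1},\qquad\Phi_N(\phi)=\ln\mathbb E_{Q_N}\exp\sum_{t=1}^N\phi(s^t).$$
The measure $|\mu_N|$ is at most the marginal of $|\mu_{2N}|$ on the first $N$ samples. Also, $Q_{2N}$ is invariant under exchanging $s^t$ and $s^{N+t}$. By Lemma 4,
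$$e^{\Phi_N(\phi)}\le e^{5M}\,\mathbb E_{Q_{2N}}\prod_{t=1}^Ne^{\phi(s^t)}=e^{5M}\,\mathbb E_{Q_{2N}}\prod_{t=1}^N\frac{e^{\phi(s^t)}+e^{\phi(s^{N+t})}}2.$$
Since $\cosh y\le e^{y^2/2}$, we have $(e^a+e^b)/2\le\exp\big((a+b)/2+(a^2+b^2)/4\big)$. This and Jensen's inequality give
$$\Phi_N(\phi)\le5M+\Phi_{2N}\Big(\frac\phi2+\frac{\phi^2}4\Big)\le5M+\frac34\,\Phi_{2N}\Big(\frac{2\phi+\phi^2}3\Big).$$
Let $\phi_0=\phi$ and $\phi_{\ell+1}=(2\phi_\ell+\phi_\ell^2)/3$. Iterating,
$$\Phi_K(\phi)\le20M+(3/4)^\ell\,\Phi_{2^\ell K}(\phi_\ell).\tag{8}$$

Because $|\phi|\le1/4$, induction gives $|\phi_\ell|\le(3/4)^\ell|\phi|$ pointwise. Hence $(3/2)^\ell\phi_\ell^2\le(27/32)^\ell\phi^2$, and
$$(3/2)^\ell\phi_\ell=\phi+\frac12\sum_{b<\ell}(3/2)^b\phi_b^2\le\phi+4\phi^2.$$

For the last term of (8), use $|\mu_N|\le\sum_D|c_D|D^{\otimes N}$ and $\|\mu_N\|_1\ge\|\mu_K\|_1$, together with $\ln\langle D,e^{\phi_\ell}\rangle\le\langle D,\phi_\ell+\phi_\ell^2\rangle$. That term is at most
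$$(3/4)^\ell\ln\frac{\sum_D|c_D|}{\|\mu_K\|_1}+K\max_{D\in S}\big\langle D,\ \phi+4\phi^2+(27/32)^\ell\phi^2\big\rangle.$$
Letting $\ell\to\infty$ removes the dependence on the coefficients and proves the lemma. ∎

#### A.2.5 Proof of Lemma 6

Write $\psi=\psi_{P,D}$ and $\Delta=\langle P+D,\psi^2\rangle$. Then $|\psi|\le1$ and $\Delta\ge H(P,D)^2$. Since $\langle P+D,\psi\rangle=0$ and $\langle P-D,\psi\rangle=\Delta$, we have
$$\langle P,\psi\rangle=\Delta/2=-\langle D,\psi\rangle.$$

For part 1, let $D'\in S$, so that $H(D',D)\le\rho\le\sqrt\Delta/10$. By the triangle inequality in $\ell_2$,
$$\langle D',\psi^2\rangle^{1/2}\le\langle D,\psi^2\rangle^{1/2}+\rho\le1.1\sqrt\Delta.$$
By (1), $\langle D',\psi\rangle\le-\Delta/2+0.21\Delta$. For $\phi=\psi/40$, therefore,
$$\langle D',\phi+4\phi^2\rangle\le\Big(-\frac{0.29}{40}+\frac{4.84}{1600}\Big)\Delta\le-\frac\Delta{250}.$$
Now apply Lemma 5.

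For part 2, let $P$ be the law of one sample, and suppose that $H(P,D)\ge10\rho$. By Jensen's inequality, the left side in part 1 is at least $\exp(K\langle P,\psi\rangle/40)\ge1$. Hence $H(P,D)^2\le5000M/K$, and $\sqrt{5000}<71$. ∎

#### A.2.6 Proof of Lemma 8

For distinct $P,P'\in\mathcal F$, say that $P$ *beats* $P'$ if $\sum_t\psi_{P,P'}(s^t)\ge0$. Since $\psi_{P,P'}=-\psi_{P',P}$, at least one of the two beats the other. The *score* of a candidate is its largest distance to a candidate that beats it, or zero if there is none. Let $J$ select a candidate of least score.

Suppose that no candidate at distance more than $100\tau$ from $D$ beats $D$. Then $D$ has score at most $100\tau$, while every such candidate is beaten by $D$ and has a larger score. So $H(D^J,D)\le100\tau$.

By Markov's inequality and Lemma 6 with $\rho=2\tau$, a given candidate at distance more than $100\tau$ beats $D$ with $Q$-probability at most $e^{20M-40M}$. A union bound finishes the proof. ∎

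#### A.2.7 Proof of Lemma 9

Split the samples into blocks of size $\kappa=\lfloor K/M\rfloor\ge1/(2\tau^2)$. If $H(D,D')>2\tau$, then
$$\sum\min\{D^{\otimes\kappa},D'^{\otimes\kappa}\}\le\Big(\sum\sqrt{DD'}\Big)^\kappa=\big(1-H(D,D')^2/2\big)^\kappa\le e^{-1}.$$
So some event on one block has probabilities $\alpha$ under $D$ and $\alpha'$ under $D'$ with $\alpha-\alpha'\ge1/2$. Let $\chi$ be its indicator, and let $w=(\chi-\alpha')/(\alpha-\alpha')$. Then
$$\mathbb E_{D'}w=0,\qquad\mathbb E_D(1-w)=0,\qquad|w|+|1-w|\le4.$$

Build a binary tree whose nodes are labeled by subsets of $\mathcal F$, starting with $\mathcal F$ at the root. A node labeled by a cluster is a leaf. At any other node $S$, choose $D,D'\in S$ at distance more than $2\tau$. Attach a child $S\setminus\{D'\}$ by an edge of weight $w$, and a child $S\setminus\{D\}$ by an edge of weight $1-w$. The depth is at most $m-1$, so each level can use its own block.

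Let $\gamma_S$ be the sum, over leaves labeled $S$, of the product of the weights on the path to the leaf. The two pointwise claims follow by induction on the tree. If $D\notin S$, each of these paths contains an edge that removes $D$. The weight of that edge has mean zero under $D$ and is independent of the other weights on the path. Hence $\mathbb E_D\gamma_S=0$. ∎

#### A.2.8 Proof of Proposition 2 for $d>2$

Start from Example 2. Since $2^n\ge d$, there are distributions $P^3,\dots,P^d$ which, together with $D^1$ and $D^2$, are linearly independent. For $3\le j\le d$, replace $D^j$ by $(1-\eta)D^j+\eta P^j$. For all small $\eta>0$, the new set has size $m$, span $d$ and margin at least $\sigma$.

Suppose that each of these sets admits a mechanism that extracts the full surplus with $\mathbb E_{D^1}p_1^2\le B^2$. As before, $p_1$ satisfies (6) for the perturbed set. Since $D^1$ is unchanged and has full support, the functions $p_1$ are uniformly bounded. A subsequential limit as $\eta\to0$ satisfies (6) for the original set and has $\mathbb E_{D^1}p_1^2\le B^2$. The proof for $d=2$ shows that this is impossible. ∎

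#### A.2.9 Proofs of Theorem 2 and its Corollaries

Proposition 2 gives both the lower bound and the claim for $k\le m-2$. For the upper bound, apply Proposition 1 with $M=m$. We have $1+L\le2/\sigma$ and
$$\sum_{r=0}^{m-1}\lambda^r=\sum_{r=0}^{m-1}2^{-r}(2\lambda)^r\le2\max\{1,2\lambda\}^{m-1}.$$
The second-price payment is at most $1\le1/\sigma$. The liability is therefore at most $(9/\sigma)\max\{1,2\lambda\}^{m-1}$. This proves Theorem 2 with $C=24000^2$.

For Corollary 1, the theorem shows that it is sufficient to have
$$k\ge\max\big\{m-1,\ Cm\,\sigma^{-2}(\sigma B/9)^{-2/(m-1)}\big\},$$
and necessary to have
$$k\ge\max\big\{m-1,\ \tfrac1{66}\,m\,\sigma^{-2}(20\sigma B)^{-2/(m-1)}\big\}.$$
Since $2/(m-1)\le2$, both expressions are within absolute constant factors of the stated one.

For Corollary 2, apply Proposition 1 with $M=m+\lceil\ln(4/\epsilon)\rceil$ and $k=\lceil48000^2M/(\epsilon\sigma)^2\rceil$. Then $e^{-M}\le\epsilon/4$ and $\lambda\le\epsilon/4$, so $\sum_{r\ge1}\lambda^r\le\epsilon/3$. The side payments are at most
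$$(1+\epsilon/4)\big(L+(1+L)\epsilon/3\big)\le L+\epsilon(1+L).\qquad∎$$
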